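# Conditional Modes in Infinite Dimensions: Mean Curvature and a Threshold at Brownian Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a prior on $\mathbb R^d$ is conditioned on an exact nonlinear observation, its modes minimise the negative log prior density plus the logarithm of a Jacobian. We determine when this rule survives for a Gaussian prior on a Hilbert space, with covariance eigenvalues $\lambda_k$. It gives the Onsager–Machlup functional for every $C^2$ observation if and only if $k^2\lambda_k\to0$, that is, if and only if the prior is smoother than Brownian motion. At Brownian regularity a further term appears: the squared mean curvature of the observation fiber, in the sense of Lévy. For rougher priors, curvature overrides both the prior and the Jacobian. Conditioning on an ellipsoid can then leave no weak mode at all, or place the modes outside the Cameron–Martin space. These results follow from one two-sided small-ball estimate, valid for every covariance and every regular $C^1$ observation. For Brownian motion we also compute the curvature term in the supremum norm.

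## 1 Introduction

Gaussian measures on function spaces are often conditioned on nonlinear quantities that are known exactly. Examples include:

- **Probabilistic solvers**, which impose a differential equation at collocation points (Chen et al., 2024).
- **Conservation laws**, which fix a mass or an energy.
- **Conditioned paths**, such as Brownian motion with a prescribed value of $\int_0^1G(W_t)\,dt$.

For a prior $\mu$ and an observation $h(x)=y\in\mathbb R^n$, the posterior is a disintegration of $\mu$. It lives on the $\mu$-null fiber $M=h^{-1}(\{y\})$. Da Costa, Pförtner and Cockayne (2025) found its Onsager–Machlup (OM) functional, and hence its weak modes, in finite dimensions. For a Gaussian prior with Cameron–Martin space $\mathbb H$, their formula reads

$$I_0(x)=\tfrac12\|x\|_{\mathbb H}^2+\log J(x),\qquad J(x)=\det\big(Dh(x)Dh(x)^*\big)^{1/2}.\tag{1.1}$$

They also showed that the "conditional modes" used in practice, which omit $\log J$, are the modes of a different measure, the restriction of $\mu$ to $M$. Their motivating applications are infinite-dimensional, and they end by suggesting an extension of restriction to that setting.

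The dimension does not appear in (1.1), so one might expect the formula to carry over unchanged. In general it does not. Let $(\lambda_k,e_k)$ be the eigenpairs of the prior covariance, in decreasing order. The missing quantity is the mean curvature vector of $M$,

$$\kappa(x)=-Dh(x)^{+}\lim_{m\to\infty}\frac1m\sum_{k\le m}D^2h(x)[e_k,e_k],\tag{1.2}$$

where $L^+=L^*(LL^*)^{-1}$. The limit is the Lévy Laplacian of $h$. On a sphere of radius $R$ one has $\|\kappa\|=1/R$. The following is a special case of our results.

**Theorem 1.1.** *Let $\mu$ be a centred nondegenerate Gaussian measure on an infinite-dimensional separable Hilbert space. Let $h$ be $C^2$ and regular $\mu$-almost everywhere, and let $y$ be a regular value with $M\neq\emptyset$. In (ii) and (iii), assume that the limit (1.2) exists on $M$. There is a canonical version of the disintegration with the following properties.*

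*(i) If $k^2\lambda_k\to0$, then $I_0$ is an exhaustive OM functional on $M\cap\mathbb H$.*

*(ii) If $k^2\lambda_k\to\ell\in(0,\infty)$, then an exhaustive OM functional on $M\cap\mathbb H$ is*
$$\tfrac12\|x\|_{\mathbb H}^2+\log J(x)+\frac{\pi^2\ell}{32}\|\kappa(x)\|^2 .$$

*(iii) If $k^2\lambda_k$ is unbounded, then every weak mode $x^\star$ satisfies $\|\kappa(x^\star)\|\le\inf_{M\cap\mathbb H}\|\kappa\|$.*

*Moreover, for a suitable ellipsoid $M$, the conclusion of (i) fails whenever $k^2\lambda_k\not\to0$, and there is no weak mode whenever $k^2\lambda_k$ is unbounded.*

Standard priors fall into all three cases. On $L^2$ of the $d$-dimensional torus, the covariance $(I-\Delta)^{-2}$ belongs to (i) for $d=1$, to (ii) for $d=2$ and to (iii) for $d=3$.

The mechanism is a competition between two lengths. Conditioned on a ball of radius $r$, the prior fluctuates in each fixed direction on a scale $\theta^{-1/2}\ll r$, where $\theta$ is defined in (2.3). Across the same ball, the fiber bends away from its tangent space by about $r^2\kappa/2$. Bending matters once $\theta r^4$ no longer tends to zero, and this first happens at Brownian regularity.

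The new term is also present in the classical setting of uniform tubes around a path.

**Theorem 1.2.** *Condition Brownian motion on $\int_0^1G(W_t)\,dt=y$, where $G\in C^2(\mathbb R)$ has bounded second derivative and Assumption 2.1 holds in $L^2(0,1)$. An exhaustive OM functional on $M\cap\mathbb H$ is*
$$\frac12\int_0^1\dot x_t^2\,dt+\frac12\log\int_0^1G'(x_t)^2\,dt+c\,\frac{\big(\int_0^1G''(x_t)\,dt\big)^2}{\int_0^1G'(x_t)^2\,dt},$$
*where $c=\frac1{32}$ for the $L^2$ norm and $c=\frac{(\pi^2-6)^2}{96(15-\pi^2)}\approx0.0304$ for the supremum norm.*

### 1.1 Related Work

**Disintegrations.** Chang and Pollard (1997) survey the general theory. The Jacobian in (1.1) comes from the co-area formula; see Diaconis et al. (2013) and, for a recent use in discretised inverse problems, Xu et al. (2026). Gaussian measures on level sets in infinite dimensions are classical (Skorohod, 1974; Airault and Malliavin, 1988; Da Prato et al., 2014). Lemma 2.2 is a local form of these constructions, and we claim no novelty for it.

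**Modes.** Small-ball modes were introduced by Dashti et al. (2013) and Helin and Burger (2015). Lambley (2023) treats posteriors with a positive continuous density with respect to a Gaussian prior. Under a mild growth condition, strong modes then exist, lie in $\mathbb H$, and coincide with weak modes. We show that each conclusion can fail for a single exact quadratic observation. An earlier example of a weak mode that is not strong is due to Lie and Sullivan (2018).

For measures on hypersurfaces, the closest work is Lambley, Sullivan and Taylor (2026). They find a degenerate OM functional for the radial projection of a Gaussian measure onto the unit sphere. That measure is a pushforward rather than a disintegration.

**Small balls and curvature.** We use the exponential tilting behind the small-ball formula of Sytaya (1974); see also Mayer-Wolf and Zeitouni (1993). Lemma 2.3(ii) transfers concentration from a tilted measure to a level set. Kolesnikov and Milman (2018) carry out a transfer of this kind for Orlicz balls, using radial scaling. Our dilation is instead adapted to the spectrum.

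In finite dimensions, mean curvature affects the volume of a small extrinsic ball only at relative order $r^2$ (Karp and Pinsky, 1989), so OM functionals do not detect it. The link between (1.2) and averages over balls goes back to Lévy (1951); see also Dorfman (1970).

### 1.2 Contributions

- We bound the disintegrated mass of a small ball from both sides, with no assumption on the spectrum of the prior (Theorem 2.6).
- We locate the exact threshold for (1.1), and find the OM functional at the threshold.
- We show that beyond the threshold modes are selected by curvature, may fail to exist, and may lie outside $\mathbb H$.
- We show that the same threshold governs the restricted measure.

### 1.3 Structure of the Paper

Section 2 constructs the disintegration and proves the small-ball estimate. Section 3 derives the results on modes, with restricted modes in Section 3.1, failures of existence in Section 3.2 and the supremum norm in Section 3.3. Section 4 discusses consequences and limitations. Technical proofs are in the appendices.

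## 2 Constructive Disintegration in Hilbert Space

**Assumption 2.1.**

(i) $\mathbb X$ is an infinite-dimensional separable Hilbert space, and $\mu=\mathcal N(0,C)$. The operator $C$ has an orthonormal eigenbasis $(e_k)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.

(ii) $h\colon\mathbb X\to\mathbb R^n$ is continuously Fréchet differentiable, and $\mu$-almost every point is regular, meaning that $Dh$ is surjective there. The fiber $M=h^{-1}(\{y\})$ is nonempty and consists of regular points.

We work under this assumption throughout. We write $\mathbb H=C^{1/2}\mathbb X$ and $\|x\|_{\mathbb H}=\|C^{-1/2}x\|$, with value $\infty$ off $\mathbb H$. Balls $B_r(x)$ are open.

For a bounded linear surjection $L\colon\mathbb X\to\mathbb R^n$, let
$$\mu_L=\mathcal N(0,C_L),\qquad C_L=C-CL^*(LCL^*)^{-1}LC,\qquad p_L=\det(2\pi LCL^*)^{-1/2}.$$
The support of $\mu_L$ is $\ker L$. For $a\in C\mathbb X$ and $u\in\ker L$, put
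$$\varrho(a,u)=p_L\exp\big(-\langle C^{-1}a,u\rangle-\tfrac12\|a\|_{\mathbb H}^2\big).$$

**Lemma 2.2 (Fiber Measures).** *There is a unique family of Borel measures $\sigma_z$, $z\in\mathbb R^n$, carried by the regular points of $h^{-1}(\{z\})$, with the following property. Every regular point $x$ has a neighbourhood $U$ such that $z\mapsto\sigma_z(f)$ is a continuous density of $h_\star(f\mu)$ for all bounded continuous $f$ vanishing outside $U$.*

*Let $L=Dh(x)$, and let $R\colon\mathbb R^n\to C\mathbb X$ be linear with $LR=I$. If $U$ is small enough, then for every $a\in C\mathbb X$ and every Borel $f\ge0$ vanishing outside $U$,*
$$\sigma_z(f)=\int\frac{f(\Gamma)\,\varrho(a+Rs,u)}{|\det(Dh(\Gamma)R)|}\,\mu_L(du),\qquad\Gamma=a+u+Rs.\tag{2.1}$$
*Here $s$ is the unique solution of $h(\Gamma)=z$ with $\Gamma\in U$. The integrand is zero if there is no such solution.*

*Proof.* Put $\pi_a(f)=\int f(a+u)\varrho(a,u)\,\mu_L(du)$ and $R_0=CL^*(LCL^*)^{-1}$. Linear Gaussian conditioning gives $\mu=\int\pi_{R_0s}\,ds$.

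Any $a\in C\mathbb X$ can be written as $R_0La+C\xi$ with $LC\xi=0$, and then $C\xi=C_L\xi$. The Cameron–Martin formula for $\mu_L$ gives $\pi_a=\pi_{R_0La}$. Therefore
$$\mu=\int\pi_{a+Rs}\,ds.\tag{2.2}$$

Choose a ball $U'$ around $x$ on which $\|Dh\,R-I\|\le\frac12$, and let $U$ be a smaller concentric ball. For each $u$, the map $s\mapsto h(a+u+Rs)$ is a diffeomorphism on the convex set where $a+u+Rs\in U'$. Changing variables in (2.2) shows that (2.1) is a density of $h_\star(f\mu)$. For bounded continuous $f$ it is continuous in $z$, by dominated convergence. Continuous densities are unique, so the local definitions agree on overlaps and define $\sigma_z$ uniquely. ∎

We have $\mu=\int\sigma_z\,dz$. Normalising the $\sigma_z$ therefore gives a version of the disintegration, which we call canonical. Modes and OM functionals ignore normalisation, so we work with $\sigma_y$. Our conclusions transfer to any other version for $h_\star\mu$-almost every regular value.

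By the implicit function theorem and (2.1), the support of $\sigma_y$ is $M$. Also $M\cap\mathbb H$ is dense in $M$, because $(I-RL)C\mathbb X$ is dense in $\ker L$.

### 2.1 Small-Ball Building Blocks

For small $r>0$, define $\theta=\theta_r$ and $A=A_r$ by
$$r^2=\sum_k\frac{\lambda_k}{1+\theta\lambda_k},\qquad A=\theta C(I+\theta C)^{-1}.\tag{2.3}$$
As $r\downarrow0$, we have $\theta\to\infty$, $A\to I$ strongly, and $\theta r^2=\operatorname{tr}A\ge\operatorname{tr}A^2\to\infty$. With $\mathcal Z=\det(I+\theta C)^{-1/2}$,
$$\mu(dw)=\mathcal Z\,e^{\theta\|w\|^2/2}\,\mathcal N(0,A/\theta)(dw).\tag{2.4}$$

Under (2.4), the mass of a small ball comes from a thin shell whose tilted probability tends to zero. The next lemma shows that Gaussian concentration survives on this shell with no loss. Write $\phi(t)=e^{t/2}\mathbf 1_{\{t<0\}}$.

**Lemma 2.3 (Thin Shells).** *Let $0\le\Sigma\le I$ be trace class, $N=\operatorname{tr}\Sigma^2$ and $Y\sim\mathcal N(0,\Sigma)$. Let $\|\beta\|\le N^{1/8}$, $S=\|Y-\beta\|^2$ and $\gamma(c)=\exp(-(c-\operatorname{tr}\Sigma)^2/4N)$. The following hold uniformly in $\Sigma$, $\beta$ and $c\in\mathbb R$.*

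*(i) As $N\to\infty$, $\ \sqrt{\pi N}\,\mathbb E\phi(S-c)=\gamma(c)+o(1)$.*

*(ii) There is an absolute constant $K$ such that, for $N\ge K$, every $1$-Lipschitz $f$ and every $t\ge0$,*
$$\sqrt N\,\mathbb E\big[\phi(S-c);\,f(Y)>\mathbb Ef(Y)+t\big]\le Ke^{-t^2/K}.$$

*(iii) Fix $K_0,\varepsilon>0$. If $\varepsilon_1>0$ is small enough and $N$ is large enough, then for every $2$-Lipschitz function $\Xi\ge0$ of $Y$ with $\mathbb E\Xi\le K_0$,*
$$\Big|\sqrt{\pi N}\,\mathbb E\big[e^{(S-c)/2};\,S<c\pm\varepsilon_1\Xi^2\big]-\gamma(c)\Big|\le\varepsilon .$$

The proof is in Appendix A.

Let $W_r$ have law $\mu(\,\cdot\mid B_r(0))$, and let $Z\sim\mathcal N(0,A)$. By (2.4), the law of $\sqrt\theta\,W_r$ is that of $Z$ reweighted by $\phi(\|Z\|^2-\operatorname{tr}A)$. Parts (i) and (ii) thus give the following, whose first assertion is Sytaya's formula.

**Corollary 2.4.** *As $r\downarrow0$, $\ \mu(B_r(0))\sim\mathcal Ze^{\operatorname{tr}A/2}(\pi\operatorname{tr}A^2)^{-1/2}$. There is an absolute constant $K$ such that, for small $r$ and all $1$-Lipschitz $f$,*
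$$\mathbb E\big|f(\sqrt\theta\,W_r)-\mathbb Ef(Z)\big|\le K.$$

### 2.2 The Mass of a Small Ball on a Fiber

**Definition 2.5.** The *mean deflection* of $M$ at $x\in M$ is
$$m_r(x)=-Dh(x)^+\,\mathbb E\big[h(x+W_r)-h(x)\big].$$
The *mean curvature* is $\kappa(x)=\lim_{r\downarrow0}2m_r(x)/r^2$, when the limit exists. We also set
$$\mathcal E_r(x)=\frac12\sum_k\frac{\langle x,e_k\rangle^2}{\lambda_k+1/\theta},\qquad v(r)=\Big(\frac\theta{2\pi}\Big)^{n/2}\mu(B_r(0)).$$

Lemma 3.2 shows that this curvature agrees with (1.2). Since $W_r$ is symmetric, $\|m_r(x)\|=o(r)$. By monotone convergence, $\mathcal E_r(x)\uparrow\frac12\|x\|_{\mathbb H}^2$.

We can now state the main result. It says that a ball of squared radius $r^2+\|m_r(x)\|^2$ on the fiber carries the mass of a flat disc of radius $r$.

**Theorem 2.6.** *Let $x\in M$ and $\varepsilon\in(0,1)$. The following hold for all sufficiently small $r$.*

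*(i) For every $t\in(-r^2,r^2)$,*
$$\sigma_y\big(B_{\sqrt{r^2+t}}(x)\big)\le\frac{v(r)}{J(x)}\exp\Big(\frac{\theta t}2-(1-\varepsilon)\Big(\mathcal E_r(x)+\frac\theta2\|m_r(x)\|^2\Big)+\varepsilon\Big).$$

*(ii) Suppose that $\mathcal E_r(x)\le(\operatorname{tr}A^2)^{1/5}$. If $|\tau|\le1/\varepsilon$ and $t=(1+\varepsilon)\|m_r(x)\|^2+2(\varepsilon\mathcal E_r(x)+\tau)/\theta$, then*
$$\sigma_y\big(B_{\sqrt{r^2+t}}(x)\big)\ge\frac{v(r)}{J(x)}\exp\big(\tau-\mathcal E_r(x)-\varepsilon\big).$$

*(iii) If $x\in\mathbb H$, there is $x_r\in\mathbb X$ with $\sigma_y(B_r(x_r))\ge v(r)\exp(-I_0(x)-\varepsilon)$.*

*Proof.* Let $L=Dh(x)$. Replacing $h$ by $(LL^*)^{-1/2}h$ multiplies the fiber measure by $J(x)$ and leaves $m_r(x)$ unchanged. We may therefore assume $LL^*=I$. Below, $K$ denotes constants depending only on $n$.

Let $\delta\in(0,\frac14)$, to be chosen in terms of $\varepsilon$ and $n$. Since $C\mathbb X$ is dense, $L$ has a right inverse $R\colon\mathbb R^n\to C\mathbb X$ with $\|R-L^*\|\le\delta$. We keep $R$ fixed as $r\downarrow0$.

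*Step 1: a Gaussian representation.* Let $g(w)=h(x+w)-y-Lw$. Let $g_r$ be $g$ composed with the nearest-point projection onto $\overline{B_{2r}(0)}$. Its Lipschitz constant tends to zero, so we may assume it is at most $\delta$. Also $\sup|g_r|=o(r)$.

Put $a=Ax$, $b=x-a$ and $\beta=\sqrt\theta\,b$. Then $b\to0$, $\|a\|\le\|x\|$, and
$$C^{-1}a=\theta b,\qquad \|a\|_{\mathbb H}^2+\|\beta\|^2=2\mathcal E_r(x).\tag{2.5}$$
By contraction, for $u\in\ker L$ the equation
$$s=Lb-g_r(u-b+Rs)\tag{2.6}$$
has a unique solution $s(u)$, which is $2\delta$-Lipschitz in $u$. A point $a+u+Rs$ of $B_{2r}(x)$ lies on $M$ exactly when $s=s(u)$.

On $B_{2r}(x)$ the coordinates $u$ and $s$ tend to zero uniformly. Hence the determinant in (2.1) tends to one. Since $C^{-1}R$ is a fixed bounded map,
$$\varrho(a+Rs,u)=(1+o(1))\,p_L\exp\big(-\theta\langle b,u\rangle-\tfrac12\|a\|_{\mathbb H}^2\big).$$

Next take the fiber measure over $0$ of both sides of (2.4), for the linear observation $L$. This gives
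$$p_L\,\mu_L(du)=\mathcal Z\det(2\pi LAL^*/\theta)^{-1/2}e^{\theta\|u\|^2/2}\,\mathcal N(0,\Sigma/\theta)(du),$$
where $\Sigma=A-AL^*(LAL^*)^{-1}LA$. Here $LAL^*\to I$, $\ 0\le\Sigma\le A$ and $\operatorname{tr}(A-\Sigma)\le n$. In particular $N=\operatorname{tr}\Sigma^2$ differs from $\operatorname{tr}A^2$ by at most $2n$.

Let $Y\sim\mathcal N(0,\Sigma)$, $S=\|Y-\beta\|^2$ and $\zeta=\sqrt\theta\,s(Y/\sqrt\theta)$. Combine the last two displays with (2.1), (2.5) and Corollary 2.4. Uniformly over Borel sets $U\subset B_{2r}(x)$, we obtain
$$\frac{\sigma_y(U)}{v(r)}=(1+o(1))\,e^{-\mathcal E_r(x)}\sqrt{\pi N}\;\mathbb E\Big[e^{(S-\operatorname{tr}A)/2};\ x+\frac{Y-\beta+R\zeta}{\sqrt\theta}\in U\Big].\tag{2.7}$$
For $U=B_{\sqrt{r^2+t}}(x)$, the event in (2.7) is
$$S+\Delta<\operatorname{tr}A+\theta t,\qquad\Delta=2\langle R^*(Y-\beta),\zeta\rangle+\|R\zeta\|^2.\tag{2.8}$$

*Step 2: $\Delta$ is nearly deterministic.* Let $\tilde g(z)=\sqrt\theta\,g_r(z/\sqrt\theta)$, which is $\delta$-Lipschitz. Put $\bar m=\mathbb E\tilde g(\sqrt\theta\,W_r)$, so that $|\bar m|^2=\theta\|m_r(x)\|^2$.

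We can realise $Z\sim\mathcal N(0,A)$ as $Y+Z'$ with $\mathbb E\|Z'\|^2\le n$. Corollary 2.4 then gives $|\bar m-\mathbb E\tilde g(Y)|\le K\delta$. Define
$$\Xi=1+\delta^{-1}\big(|\tilde g(Y)-\mathbb E\tilde g(Y)|+|(R^*-L)Y|\big).$$
This is $2$-Lipschitz in $Y$, and $\mathbb E\Xi\le1+2\sqrt n$ by the Gaussian Poincaré inequality.

By (2.5), $R^*\beta=\theta^{-1/2}(C^{-1}R)^*a\to0$. Since $LY=0$, for small $r$ we have
$$|R^*(Y-\beta)|\le\delta\,\Xi,\qquad|L\beta|\le\delta+\delta\|\beta\|.$$
Equation (2.6) reads $\zeta=L\beta-\tilde g(Y-\beta+R\zeta)$. Hence
$$|\zeta+\bar m|\le|L\beta|+\delta(\|\beta\|+2|\zeta|)+|\tilde g(Y)-\bar m|.$$
Using $|\zeta|\le|\zeta+\bar m|+|\bar m|$ and $2\delta<\frac12$, we get $|\zeta+\bar m|\le K\delta(|\bar m|+\|\beta\|+\Xi)$.

As $L^*$ is an isometry, $\big|\|R\zeta\|^2-|\zeta|^2\big|\le3\delta|\zeta|^2$. Together these bounds give
$$\big|\Delta-|\bar m|^2\big|\le\varepsilon_1\big(|\bar m|^2+\|\beta\|^2+\Xi^2\big),\qquad\varepsilon_1=K\delta.\tag{2.9}$$

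Now choose $\delta$ so small that $\varepsilon_1\le\varepsilon/2$, and that Lemma 2.3(iii) applies with accuracy $\varepsilon/4$ and $K_0=1+2\sqrt n$. By Gaussian concentration we may also require $\mathbb Ee^{\varepsilon_1\Xi^2/2}\le2$.

*Step 3: proof of (i).* By (2.9), the event (2.8) implies $S<c+\varepsilon_1\Xi^2$, where
$$c=\operatorname{tr}A+\theta t-(1-\varepsilon_1)|\bar m|^2+\varepsilon_1\|\beta\|^2.$$
So (2.7) is at most $(1+o(1))e^{-\mathcal E_r(x)+(c-\operatorname{tr}A)/2}\,Q$, with
$$Q=\sqrt{\pi N}\,\mathbb E\big[e^{(S-c)/2};\,S<c+\varepsilon_1\Xi^2\big].$$
If $\|\beta\|\le N^{1/8}$, then $Q\le1+\varepsilon/4$ by Lemma 2.3(iii). Otherwise $Q\le2\sqrt{\pi N}\le e^{\varepsilon_1\|\beta\|^2/2}$ for large $N$. In both cases (i) follows from $\|\beta\|^2\le2\mathcal E_r(x)$.

*Step 4: proof of (ii).* The hypotheses give $t=o(r^2)$, and $\|\beta\|\le N^{1/8}$ for small $r$. By (2.9), the event (2.8) contains $\{S<c-\varepsilon_1\Xi^2\}$ with $c=\operatorname{tr}A+2\tau$. Since $c-\operatorname{tr}\Sigma$ is bounded, $\gamma(c)\to1$. Apply Lemma 2.3(iii) in (2.7).

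*Step 5: proof of (iii).* Now $\|\beta\|\le\|x\|_{\mathbb H}$. Put $x_r=x+\theta^{-1/2}R\,\mathbb E\zeta$. By (2.6), $\|x_r-x\|=o(r)$, so (2.7) applies to $B_r(x_r)$. The event is (2.8) with $t=0$ and with $\zeta$ replaced by $\zeta-\mathbb E\zeta$.

In the definition of $\Xi$, replace $|\tilde g(Y)-\mathbb E\tilde g(Y)|$ by $\frac12|\zeta-\mathbb E\zeta|$. This preserves the bounds on its mean and Lipschitz constant, and now $|\Delta|\le20\delta^2\Xi^2$. Conclude as in Step 4, with $c=\operatorname{tr}A$. ∎

**Corollary 2.7.** *If $x\notin M\cap\mathbb H$, then $\sigma_y(B_r(x))=o(v(r))$. If $x\in M\cap\mathbb H$ and $\theta\|m_r(x)\|^2$ stays bounded, then*
$$\sigma_y(B_r(x))\sim v(r)\exp\Big(-I_0(x)-\frac\theta2\|m_r(x)\|^2\Big).$$

*Proof.* The case $x\notin M$ is trivial, since $M$ is closed. For the upper bounds, take $t=0$ in (i). For the lower bound, choose $\tau$ in (ii) so that $t=0$; this $\tau$ stays bounded. Then let $\varepsilon\downarrow0$. ∎

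## 3 Modes of Disintegrations

We use the definitions of Ayanbayev et al. (2022), applied to locally finite measures as in Da Costa et al. (2025).

**Definition 3.1.** Let $\nu$ be a locally finite Borel measure on $\mathbb X$. All limits below are as $r\downarrow0$.

- A point $x^\star\in\operatorname{supp}\nu$ is a *weak mode* if $\limsup\nu(B_r(x))/\nu(B_r(x^\star))\le1$ for every $x\in\mathbb X$.
- It is a *strong mode* if $\limsup\,\sup_{x\in\mathbb X}\nu(B_r(x))/\nu(B_r(x^\star))\le1$.
- A function $I\colon E\to\mathbb R$, with $\emptyset\ne E\subset\operatorname{supp}\nu$, is an *OM functional* if $\nu(B_r(x))/\nu(B_r(x'))\to e^{I(x')-I(x)}$ for all $x,x'\in E$.
- It is *exhaustive* if, in addition, this ratio tends to $0$ whenever $x\notin E$ and $x'\in E$.

The minimisers of an exhaustive OM functional are exactly the weak modes (Ayanbayev et al., 2022, Proposition 4.1).

Put $\chi(r)=\theta r^4$. When $\kappa(x)$ exists,
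$$\frac\theta2\|m_r(x)\|^2=\frac{\chi(r)}8\big(\|\kappa(x)\|^2+o(1)\big).\tag{3.1}$$
The next two lemmas evaluate the two factors. They are proved in Appendix B.

**Lemma 3.2 (Mean Curvature).** *Let $x\in M$.*

*(i) If $h$ is $C^2$ near $x$ and the limit in (1.2) exists, then $\kappa(x)$ exists and is given by (1.2).*

*(ii) Let $\mu$ be Wiener measure on $L^2(0,1)$ and $h(x)=\int_0^1G(x_t)\,dt$, with $G\in C^2(\mathbb R)$ and $G''$ bounded. Then $\kappa(x)$ exists, and $\|\kappa(x)\|^2=\big(\int G''(x_t)\,dt\big)^2/\int G'(x_t)^2\,dt$.*

*(iii) If $h$ is a $C^1$ function of finitely many bounded linear functionals, then $\theta\|m_r(x)\|^2\to0$.*

**Lemma 3.3 (The Threshold).** *If $k^2\lambda_k\to\ell\in[0,\infty]$, then $\chi(r)\to\pi^2\ell/4$. In general, $\limsup_{r\downarrow0}\chi(r)\ge\frac14\limsup_kk^2\lambda_k$.*

**Theorem 3.4.**

*(i) Suppose that $k^2\lambda_k\to0$ and $Dh$ is locally Lipschitz, or that $h$ is as in Lemma 3.2(iii). Then $I_0$ is an exhaustive OM functional for $\sigma_y$ on $M\cap\mathbb H$.*

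*(ii) Suppose that $k^2\lambda_k\to\ell\in(0,\infty)$ and $\kappa$ exists on $M\cap\mathbb H$. Then $I_0+\frac{\pi^2\ell}{32}\|\kappa\|^2$ is an exhaustive OM functional for $\sigma_y$ on $M\cap\mathbb H$.*

*Proof.* If $Dh$ is locally Lipschitz, then $m_r(x)=O(r^2)$. So in (i) we have $\theta\|m_r(x)\|^2\to0$, by Lemma 3.3 or Lemma 3.2(iii). In (ii), the quantity (3.1) tends to $\pi^2\ell\|\kappa(x)\|^2/32$. Apply Corollary 2.7. ∎

Closed balls of $\mathbb H$ are compact in $\mathbb X$. Weak modes therefore exist in both cases if $J$ is bounded away from zero on $M$ and, in (ii), $\kappa$ is continuous.

For rougher priors we compare points directly. Call $x$ *admissible* if $x\in\mathbb H$, or if $\mathcal E_r(x)=o(\chi(r))$ and $\mathcal E_r(x)\le(\operatorname{tr}A^2)^{1/5}$ for small $r$.

**Proposition 3.5.** *Let $x,x'\in M$ have mean curvatures with $D=\|\kappa(x)\|^2-\|\kappa(x')\|^2>0$, and let $x'$ be admissible. Put $\rho^2=r^2+\frac18(\|\kappa(x)\|^2+\|\kappa(x')\|^2)r^4$. Then, as $r\downarrow0$,*
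$$\log\frac{\sigma_y(B_\rho(x'))}{\sigma_y(B_\rho(x))}\ge\frac D{64}\chi(r)-O(1).$$
*If $x,x'\in\mathbb H$, the term $-O(1)$ can be replaced by $I_0(x)-I_0(x')-o(1)$.*

*Proof.* Take $\varepsilon$ small, and then $r$ small. Theorem 2.6(i) and (3.1) give
$$\sigma_y(B_\rho(x))\le\frac{v(r)}{J(x)}\exp\Big(-\frac D{32}\chi(r)-(1-\varepsilon)\mathcal E_r(x)+\varepsilon\Big).$$
Apply Theorem 2.6(ii) at $x'$, with $\tau=-\varepsilon\mathcal E_r(x')$ if $x'\in\mathbb H$, and with $\tau=0$ otherwise. In both cases $t=\frac14(1+\varepsilon)\|\kappa(x')\|^2r^4+o(r^4)\le\rho^2-r^2$. Hence
$$\sigma_y(B_\rho(x'))\ge\frac{v(r)}{J(x')}\exp\big(-(1+\varepsilon)\mathcal E_r(x')-\varepsilon\big).$$
Dividing gives the first claim. For the second, let $\varepsilon\downarrow0$. ∎

Lemma 3.3 now gives the rough case.

**Corollary 3.6.** *Suppose that $k^2\lambda_k$ is unbounded and $\kappa$ exists on $M$. Then every weak mode $x^\star$ of $\sigma_y$ satisfies $\|\kappa(x^\star)\|\le\inf_{M\cap\mathbb H}\|\kappa\|$. No OM functional with domain $M\cap\mathbb H$ exists unless $\|\kappa\|$ is constant there.*

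**Example 3.7 (Sharpness).** Let $Qe_k=q_ke_k$ with $q_k=2-1/k$. Let $h(x)=\langle x,Qx\rangle$ and $y>0$. By (1.2), $\|\kappa(x)\|=2/\|Qx\|$.

On $M$ we have $\|Qx\|^2<2y$. The points $x^{(k)}=\sqrt{y/q_k}\,e_k$ lie in $M\cap\mathbb H$, and $\|Qx^{(k)}\|^2=q_ky\uparrow2y$. So no point of $M$ attains the infimum in Corollary 3.6. If $k^2\lambda_k$ is unbounded, there is therefore no weak mode, for any $y>0$.

If we only know that $k^2\lambda_k\not\to0$, then $\limsup\chi>0$. Proposition 3.5, applied to $x^{(1)}$ and $x^{(2)}$, shows that $I_0$ is not an OM functional on $M\cap\mathbb H$.

This completes the proof of Theorem 1.1.

### 3.1 Restricted Modes and Modes of the Restriction

Define the *restricted measure* by $\mu_M=J\sigma_y$. In $\mathbb R^d$ this is the Riemannian restricted measure of Da Costa et al. (2025).

It depends on $h$ only through $M$. Indeed, another observation with the same regular fiber has derivative $\Theta\,Dh$ along $M$, for an invertible matrix field $\Theta$. By (2.1), this change divides $\sigma_y$ by $|\det\Theta|$, while it multiplies $J$ by the same factor.

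*Weak restricted modes* are defined by comparing the prior masses $\mu(B_r(x))$ over centres $x\in M$. On any separable Banach space, a centred nondegenerate Gaussian measure satisfies
$$\frac{\mu(B_r(x))}{\mu(B_r(0))}\to\exp\big(-\tfrac12\|x\|_{\mathbb H}^2\big)\quad\text{for every }x\tag{3.2}$$
(Bogachev, 1998, Corollary 4.7.8; Lambley, 2023, Corollary 3.3). So the weak restricted modes are the minimisers of $\|x\|_{\mathbb H}$ on $M$. By compactness they always exist.

**Corollary 3.8.**

*(i) The function $\frac12\|\cdot\|_{\mathbb H}^2$ is an exhaustive OM functional for $\mu_M$ on $M\cap\mathbb H$, for every $C^2$ observation, if and only if $k^2\lambda_k\to0$. In that case the weak restricted modes are the weak modes of $\mu_M$.*

*(ii) Suppose that $k^2\lambda_k$ is unbounded. On the ellipsoid of Example 3.7, no measure $f\sigma_y$ with $f$ continuous and positive has a weak mode.*

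*Proof.* For such $f$ and $x\in M$, we have $(f\sigma_y)(B_r(x))\sim f(x)\sigma_y(B_r(x))$. Apply Theorem 3.4, Proposition 3.5 and Example 3.7. ∎

For rough priors, then, no continuous positive reweighting of the disintegration can in general turn restricted modes into modes.

### 3.2 Failure Modes for Rough Priors

On a curved fiber, a ball gains mass when its centre moves slightly off the fiber. This obstructs strong modes already at the threshold.

**Proposition 3.9.** *If $x$ is a strong mode of $\sigma_y$, then $x\in\mathbb H$, $x$ minimises $I_0$ on $M$, and $\theta\|m_r(x)\|^2\to0$. In particular, if $k^2\lambda_k\not\to0$ and $\kappa$ exists and vanishes nowhere on $M$, there is no strong mode.*

*Proof.* Let $x'\in M\cap\mathbb H$. By Theorem 2.6(iii), a strong mode satisfies $\liminf\sigma_y(B_r(x))/v(r)\ge e^{-I_0(x')}$. Theorem 2.6(i) with $t=0$ then gives
$$I_0(x)+\limsup_{r\downarrow0}\frac\theta2\|m_r(x)\|^2\le I_0(x').$$
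So $x\in\mathbb H$ and $x$ minimises $I_0$. Taking $x'=x$ gives the third assertion. The last follows from (3.1) and Lemma 3.3. ∎

For instance, Brownian motion conditioned on $\int_0^1W_t^2\,dt=y>0$ has the weak modes $\pm\sqrt y\,e_1$ in $L^2$, and no strong mode.

The next result shows that an arbitrarily small deformation of a sphere can dictate the modes.

**Proposition 3.10.** *Suppose that $k^2\lambda_k\to\infty$. Let $h(x)=\|x\|^2+\alpha\langle x,e\rangle^2$, where $\|e\|=1$ and $\alpha>0$, and let $y>0$. For every such $e\in\mathbb H$, and for some such $e\notin\mathbb H$, the weak modes of $\sigma_y$ are exactly $\pm\sqrt{y/(1+\alpha)}\,e$.*

*Proof.* By (1.2), on $M$ we have
$$\|\kappa(x)\|^{-2}=y+\alpha(1+\alpha)\langle x,e\rangle^2.$$
So the two stated points are the only minimisers of $\|\kappa\|$. By symmetry their balls have equal mass. If they are admissible, then Proposition 3.5 and $\chi\to\infty$ show that balls around any other point have negligible relative mass.

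It remains to find $w\notin\mathbb H$ all of whose multiples are admissible. Regard $\psi=\min\{\chi,(\operatorname{tr}A^2)^{1/5}\}^{1/2}$ as a function of $\theta$; it tends to infinity. Choose $\theta_j\uparrow\infty$ with $\psi(\theta)\ge j$ for all $\theta\ge\theta_j$. Then choose $k_1<k_2<\cdots$ with $\theta_j\lambda_{k_j}\le2^{-j}$. The vector $w=\sum_j\lambda_{k_j}^{1/2}e_{k_j}$ lies in $\mathbb X\setminus\mathbb H$, and
$$2\mathcal E_r(w)=\sum_j\frac{\theta\lambda_{k_j}}{1+\theta\lambda_{k_j}}\le\#\{j:\theta_j\le\theta\}+1\le\psi+1=o(\psi^2).\qquad∎$$

### 3.3 The Supremum Norm

Let $\mu$ and $h$ be as in Lemma 3.2(ii). Assumption 2.1 holds, for example, for $G(z)=z^2$ with $y>0$, and for every nonempty fiber when $G'>0$.

Here $k^2\lambda_k\to\pi^{-2}$ and $J(x)^2=\int G'(x_t)^2\,dt$. The $L^2$ part of Theorem 1.2 thus follows from Theorem 3.4(ii) and Lemma 3.2(ii).

By (2.1), $\sigma_y$ is carried by the space $C_0$ of continuous paths starting at $0$. Write $B_r^\infty$ for supremum-norm balls in $C_0$, and put
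$$m_0=\frac{\pi^2-6}{3\pi^2},\qquad v_0=\frac{4(15-\pi^2)}{3\pi^4}.$$

**Proposition 3.11.** *For every $x\in M\cap C_0$,*
$$\lim_{r\downarrow0}\frac{r^2\,\sigma_y(B_r^\infty(x))}{\mu(B_r^\infty(0))}=\frac{e^{-\|x\|_{\mathbb H}^2/2}}{\sqrt{2\pi v_0}\,J(x)}\exp\Big(-\frac{m_0^2}{8v_0}\|\kappa(x)\|^2\Big).$$

The proof is in Appendix C. Since $m_0^2/(8v_0)=(\pi^2-6)^2/(96(15-\pi^2))$, this completes the proof of Theorem 1.2.

## 4 Discussion

In finite dimensions, the choice between disintegration and restriction is the choice of whether to include $\log J$. For $C^2$ observations this remains true when the prior is smoother than Brownian motion. It also remains true for every Gaussian prior when $h$ depends on finitely many bounded linear functionals, as in the collocation methods of Chen et al. (2024).

Observations such as energies behave differently under rougher priors. Every spectral truncation of the problem has an OM functional of the form (1.1). The curvature term is therefore invisible if one discretises first and shrinks the balls afterwards, however fine the discretisation.

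Three limitations should be noted. We treat finitely many constraints. Our conditions for strong modes are necessary, and we have not proved sufficiency. Outside Hilbert norms we cover only Wiener measure with one additive constraint, and Theorem 1.2 shows that a general answer must depend on the norm.

## References

- H. Airault and P. Malliavin (1988). Intégration géométrique sur l'espace de Wiener. *Bull. Sci. Math.* 112.
- B. Ayanbayev, I. Klebanov, H. C. Lie and T. J. Sullivan (2022). Γ-convergence of Onsager–Machlup functionals, Part I. *Inverse Problems* 38.
- V. I. Bogachev (1998). *Gaussian Measures*. AMS.
- J. T. Chang and D. Pollard (1997). Conditioning as disintegration. *Statist. Neerlandica* 51.
- Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart (2024). Gaussian measures conditioned on nonlinear observations: consistency, MAP estimators, and simulation. arXiv:2405.13149.
- N. Da Costa, M. Pförtner and J. Cockayne (2025). Constructive disintegration and conditional modes. arXiv:2508.00617.
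- G. Da Prato, A. Lunardi and L. Tubaro (2014). Surface measures in infinite dimension. arXiv:1404.3357.
- M. Dashti, K. J. H. Law, A. M. Stuart and J. Voss (2013). MAP estimators and their consistency in Bayesian nonparametric inverse problems. *Inverse Problems* 29.
- P. Diaconis, S. Holmes and M. Shahshahani (2013). Sampling from a manifold. *IMS Collections* 10.
- I. Ya. Dorfman (1970). On means and the Laplacian of functions on Hilbert space. *Mat. Sb.* 81(123).
- T. Helin and M. Burger (2015). Maximum a posteriori probability estimates in infinite-dimensional Bayesian inverse problems. *Inverse Problems* 31.
- L. Karp and M. Pinsky (1989). Volume of a small extrinsic ball in a submanifold. *Bull. London Math. Soc.* 21.
- C. Kipnis and S. R. S. Varadhan (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.
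- A. V. Kolesnikov and E. Milman (2018). The KLS isoperimetric conjecture for generalized Orlicz balls. *Ann. Probab.* 46.
- H. Lambley (2023). Strong maximum a posteriori estimation in Banach spaces with Gaussian priors. *Inverse Problems* 39.
- H. Lambley, T. J. Sullivan and S. Taylor (2026). On the Onsager–Machlup functional of the infinite-dimensional angular central Gaussian distribution and related measures. arXiv:2611.04781.
- P. Lévy (1951). *Problèmes concrets d'analyse fonctionnelle*. Gauthier-Villars.
- H. C. Lie and T. J. Sullivan (2018). Equivalence of weak and strong modes of measures on topological vector spaces. *Inverse Problems* 34.
- E. Mayer-Wolf and O. Zeitouni (1993). The probability of small Gaussian ellipsoids and associated conditional moments. *Ann. Probab.* 21.
- A. V. Skorohod (1974). *Integration in Hilbert Space*. Springer.
- G. N. Sytaya (1974). On some asymptotic representations of the Gaussian measure in a Hilbert space. *Theory of Stochastic Processes* 2.
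- J. Xu, Y. Wu, D. Zeng, J. Paisley and Q. Zhao (2026). The right measure for physics-constrained generation: a co-area correction for posterior-consistent PDE inverse problems. arXiv:2606.04804.

# Appendix

## A Concentration on Thin Shells

*Proof of Lemma 2.3.* In an eigenbasis of $\Sigma$, write $Y_k=\sqrt{d_k}\,\xi_k$, where $0\le d_k\le1$ and the $\xi_k$ are independent standard normal variables.

*(i)* The variable $S-\|Y\|^2$ has $L^2$ norm $O(N^{1/4})$. By Lyapunov's theorem, $(S-\operatorname{tr}\Sigma)/\sqrt{2N}$ therefore tends to $\mathcal N(0,1)$ along any sequence with $N\to\infty$.

Noncentrality only decreases the modulus of a chi-squared characteristic function. So for $N\ge4$, the characteristic function at $\omega$ is bounded by
$$\prod_k(1+2d_k^2\omega^2/N)^{-1/4}\le(1+2\omega^2/N)^{-N/4}\le(1+\omega^2/2)^{-1}.$$
By Fourier inversion, the density of $S$ is $(4\pi N)^{-1/2}(\gamma+o(1))$, uniformly. Since $\int\phi=2$ and $\gamma$ is $N^{-1/2}$-Lipschitz, (i) follows.

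*(ii)* Let $q(w)=\langle w,\Sigma w\rangle$ and $\mathcal G=\{N/2\le q\le2N\}$. The variable $q(Y)$ has mean $N$ and variance at most $2N$, so $\mathbb P(Y\notin\mathcal G)\le8/N$. Gaussian concentration gives $\mathbb P(f(Y)>\mathbb Ef(Y)+t)\le e^{-t^2/2}$. By Cauchy–Schwarz, the event $Y\notin\mathcal G$ contributes at most $\sqrt{8/N}\,e^{-t^2/4}$ to the expectation.

It remains to bound $\mathbb EF(Y)$, where
$$F(w)=\phi(\|w-\beta\|^2-c)\,\mathbf 1_{\mathcal G}(w)\,\mathbf 1\{f(w)>\mathbb Ef(Y)+t\}.$$
Put $Y^s=e^{s\Sigma}Y$ for $0\le s\le s_0=N^{-1/2}$. Rescaling each coordinate gives $\mathbb EF(Y)=\mathbb E[F(Y^s)\Lambda_s]$, where
$$\Lambda_s=\exp\sum_k\Big(sd_k-\tfrac12(e^{2sd_k}-1)\xi_k^2\Big)\le\Lambda:=\exp\big(s_0(\operatorname{tr}\Sigma-\|Y\|^2)_+\big).$$
Since $\mathbb Ee^{u(1-\xi_k^2)}\le e^{u^2}$ for $u\ge0$, we have $\mathbb E\Lambda^2\le1+e^4$. Averaging over $s$ gives
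$$\mathbb EF(Y)\le\sqrt N\,\mathbb E\Big[\Lambda\int_0^{s_0}F(Y^s)\,ds\Big].$$

Suppose that the inner integral is nonzero. For large $N$, we then have $N/3\le q(Y^s)\le3N$ on all of $[0,s_0]$, and hence $\|\Sigma Y^s\|\le\sqrt{3N}$. This has two consequences.

First, $\|Y^s-Y\|\le\sqrt3$, so $f(Y)>\mathbb Ef(Y)+t-2$. Second, for large $N$,
$$\frac d{ds}\|Y^s-\beta\|^2=2q(Y^s)-2\langle\beta,\Sigma Y^s\rangle\ge\frac N2,$$
so the inner integral is at most $(2/N)\int\phi=4/N$. Cauchy–Schwarz now gives
$$\mathbb EF(Y)\le4N^{-1/2}(1+e^4)^{1/2}e^{-(t-2)_+^2/4}.$$

*(iii)* Let $j_0=\lceil\varepsilon_1^{-1/4}\rceil$ and $c_j=\varepsilon_1j^2$. The integrand with the plus sign is at most
$$e^{c_{j_0}/2}\phi(S-c-c_{j_0})+\sum_{j\ge j_0}e^{c_{j+1}/2}\phi(S-c-c_{j+1})\mathbf 1_{\{\Xi>j\}}.$$
It dominates the integrand with the minus sign, which is at least
$$e^{-c_{j_0}/2}\phi(S-c+c_{j_0})\big(1-\mathbf 1_{\{\Xi>j_0\}}\big).$$
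Apply (ii) to $\Xi/2$. Once $j_0\ge2K_0$, the terms containing indicators contribute at most
$$K'\sum_{j\ge j_0}\exp\big(c_{j+1}/2-j^2/(16K)\big)$$
after multiplication by $\sqrt{\pi N}$, with $K'$ absolute. This sum and $c_{j_0}$ both tend to zero with $\varepsilon_1$. Part (i) handles the remaining terms. ∎

## B Curvature Lemmas

*Proof of Lemma 3.2.* Define $g$ and $g_r$ as in the proof of Theorem 2.6, so that $m_r(x)=-Dh(x)^+\mathbb Eg(W_r)$. Let $V\sim\mathcal N(0,A/\theta)$.

In (i) and (ii), $Dh$ is Lipschitz near $x$, so $g_r$ is $O(r)$-Lipschitz. Corollary 2.4 gives
$$\mathbb Eg(W_r)=\mathbb Eg_r(V)+O(r/\sqrt\theta)=\mathbb Eg_r(V)+o(r^2).$$
The variable $\|V\|^2/r^2$ has mean one and variance at most $2/\operatorname{tr}A$. So the event $\|V\|>2r$ contributes $o(r^2)$ to the expectation of any function that is $O(\|V\|^2)$.

*(i)* Let $\alpha_k$ be the eigenvalues of $A$. Taylor's theorem gives
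$$\mathbb Eg_r(V)=\frac{r^2}2\sum_k\frac{\alpha_k}{\operatorname{tr}A}D^2h(x)[e_k,e_k]+o(r^2).$$
The weights $\alpha_k/\operatorname{tr}A$ are nonincreasing in $k$, sum to one, and tend to zero as $r\downarrow0$. By summation by parts, the sum converges to the Cesàro limit in (1.2).

*(ii)* The covariance of $V$ is the Green function of $\theta-\partial_t^2$, with a Dirichlet condition at $0$ and a Neumann condition at $1$. Thus
$$\operatorname{Var}V_t=\frac{\sinh(\sqrt\theta\,t)\cosh(\sqrt\theta\,(1-t))}{\sqrt\theta\cosh\sqrt\theta},\qquad r^2=\frac{\tanh\sqrt\theta}{2\sqrt\theta}.$$
The ratio $\operatorname{Var}V_t/r^2$ is bounded, and tends to one for $0<t<1$. Taylor's theorem and dominated convergence give $\mathbb Eg(V)/r^2\to\frac12\int G''(x_t)\,dt$. Finally, $\nabla h(x)=G'(x)$.

*(iii)* Let $\Phi$ collect the linear functionals. On $B_r(0)$ we have $|g(w)|\le o(1)\,|\Phi w|$. Corollary 2.4 gives $\mathbb E|\Phi W_r|=O(\theta^{-1/2})$. ∎

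*Proof of Lemma 3.3.* We have $\sqrt\chi=\sqrt\theta\sum_k\lambda_k/(1+\theta\lambda_k)$. This is increasing in each $\lambda_k$, and any fixed number of terms contributes $O(\theta^{-1/2})$. For $\lambda_k=\ell/k^2$, it is a Riemann sum converging to $\int_0^\infty\ell\,(s^2+\ell)^{-1}ds=\pi\sqrt\ell/2$. The first claim follows by comparison.

At $\theta=1/\lambda_k$, the first $k$ terms give $\sqrt\chi\ge k\sqrt{\lambda_k}/2$. This proves the second claim. ∎

## C Mass of Small Uniform Tubes

*Proof of Proposition 3.11.* We prove a local limit theorem by the usual method of Fourier transfer operators. Constants $c,K>0$ may depend on $x$ and $G$. Let $T=r^{-2}$, and recall that $\mu(B_r^\infty(0))\sim\frac4\pi e^{-\pi^2T/8}$. For a Brownian motion $W$, define
$$\Psi_r(\omega)=\frac{\mathbb E\big[e^{i\omega(h(W)-y)/r^2};\ \|W-x\|_\infty<r\big]}{\mu(B_r^\infty(0))}.$$

*Step 1: the pointwise limit.* We claim that
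$$\Psi_r(\omega)\to\exp\Big(-\tfrac12\|x\|_{\mathbb H}^2+\tfrac i2\omega m_0\int_0^1G''(x_t)\,dt-\tfrac12\omega^2v_0J(x)^2\Big).\tag{C.1}$$
For $x\notin\mathbb H$ the limit is zero, by (3.2).

For $x\in\mathbb H$, the Cameron–Martin formula gives
$$\Psi_r(\omega)=e^{-\|x\|_{\mathbb H}^2/2}\,\mathbb E\big[e^{-\int\dot x\,dW}e^{i\omega(h(x+W)-y)/r^2}\ \big|\ \|W\|_\infty<r\big].$$
By (3.2) at $x$ and $2x$, the first two conditional moments of $e^{-\int\dot x\,dW}$ tend to one. We may therefore drop this factor. With $Z_s=W_{r^2s}/r$, Taylor's theorem gives, uniformly on the tube,
$$\frac{h(x+W)-y}{r^2}=r\int_0^TG'(x_{r^2s})Z_s\,ds+\frac{r^2}2\int_0^TG''(x_{r^2s})Z_s^2\,ds+o(1).\tag{C.2}$$

The process $Z$ is Brownian motion conditioned to stay in $(-1,1)$ until time $T$. Let $\varphi(z)=\cos(\pi z/2)$, and consider the stationary diffusion with generator
$$\mathcal Lu=\varphi^{-1}\big(\tfrac12\partial_z^2+\tfrac{\pi^2}8\big)(\varphi u).$$
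It is reversible, with invariant density $\varphi^2$ and spectral gap $3\pi^2/8$. By the eigenfunction expansion of the killed heat kernel, its law on $[T^{1/4},T-T^{1/4}]$ is within $o(1)$ of that of $Z$ in total variation. The two omitted time intervals contribute $O(r^{1/2})$ to (C.2). So we may replace $Z$ by this diffusion.

The second term of (C.2) then has variance $O(r^2)$. Its mean is $\frac12m_0\int G''(x_t)\,dt$, because $\int_{-1}^1z^2\varphi^2\,dz=m_0$.

For the first term we use the theorem of Kipnis and Varadhan (1986). For a stationary ergodic reversible process and a centred $f\in L^2$, the process $t\mapsto T^{-1/2}\int_0^{Tt}f(Z_s)\,ds$ converges to Brownian motion with variance $2\langle f,(-\mathcal L)^{-1}f\rangle$, provided this is finite. For $f(z)=z$, the equation $-\mathcal Lu=f$ is solved by
$$\varphi(z)u(z)=\frac{(1-z^2)\sin(\pi z/2)}\pi-\frac{2z\cos(\pi z/2)}{\pi^2}.$$
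The variance is therefore $2\int zu\varphi^2\,dz=12/\pi^4-4m_0/\pi^2=v_0$.

Hence $r\int_0^Ta(r^2s)Z_s\,ds$ tends in law to $\mathcal N(0,v_0\int a^2)$ for step functions $a$. The spectral gap bounds its variance by $K\|a\|_\infty^2$, so this extends to the continuous function $a=G'(x)$. This proves (C.1).

*Step 2: domination.* Now let $Z_s=(W-x)_{r^2s}/r$. This is a Brownian motion minus a continuous deterministic function. Cut $[0,T]$ into unit blocks $[j,j+1]$ and a remainder. Block $j$ contributes $rY_j$ to $(h(W)-y)/r^2$, where
$$Y_j=\frac1r\int_j^{j+1}\big(G(x_{r^2s}+rZ_s)-G(x_{r^2s})\big)\,ds.$$
For $a,b\in(-1,1)$, define measures $\nu_j^{ab}$, supported in $[-K,K]$, by
$$\nu_j^{ab}(d\eta)\,db=\mathbb P\big(Y_j\in d\eta,\ |Z|<1\text{ on }[j,j+1],\ Z_{j+1}\in db\ \big|\ Z_j=a\big).$$
Let $P_j^\omega$ be the operator on $L^2(-1,1)$ with kernel $\int e^{i\omega\eta}\nu_j^{ab}(d\eta)$.

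For every block,
$$\|P_j^\omega\|\le\|P_j^0\|\le e^{-\pi^2/8}.\tag{C.3}$$
For smooth $x$, this is the energy estimate for the Dirichlet backward equation of $Z$. The drift is constant in space, so it drops out of that estimate. For continuous $x$, approximate uniformly on the block, keeping the endpoints fixed, and use Fatou's lemma.

Since $x$ is regular and continuous, for small $r$ there are at least $c/r^2$ *good* blocks, on which $|G'(x_{r^2s}+w)|\ge c$ for all $|w|\le r$. On a good block, decompose the Brownian bridge as $\xi\sqrt2\sin(\pi(s-j))/\pi$ plus an independent remainder, with $\xi$ standard normal. Given the remainder, the values of $\xi$ that keep $Z$ in $(-1,1)$ form an interval. On that interval $Y_j$ is monotone in $\xi$, with $|\partial_\xi Y_j|\ge c$. So $\nu_j^{ab}$ has density at most $K$.

Let $m=m(a,b)$ be the mass of $\nu_j^{ab}$. For any phase $\alpha$, the density bound shows that at most half of this mass lies where $\omega\eta-\alpha$ is within $c\,m\min(|\omega|,1)$ of $2\pi\mathbb Z$. Therefore
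$$\Big|\int e^{i\omega\eta}\nu_j^{ab}(d\eta)\Big|\le m-c\,m^3\min(\omega^2,1).$$
For nonnegative unit vectors $f_1,f_2\in L^2(-1,1)$, Hölder's inequality gives $\iint f_1m^3f_2\ge\frac14(\iint f_1mf_2)^3$. Also, $z\mapsto z-c'z^3$ is increasing on $[0,1]$ for $c'\le\frac13$. With (C.3) and Plancherel's theorem, we obtain for good blocks
$$\|P_j^\omega\|\le e^{-\pi^2/8}e^{-c\min(\omega^2,1)},\qquad\int\|P_j^\omega\|^2\,d\omega\le K.$$

Apply the Markov property, bounding the first block by the heat kernel and the remainder by one. For two distinct good blocks $j,j'\ge1$, this gives
$$|\Psi_r(\omega)|\le K\exp\big(-cr^{-2}\min(r^2\omega^2,1)\big)\,\|P_j^{r\omega}\|\,\|P_{j'}^{r\omega}\|.$$
So $|\Psi_r(\omega)|\le Ke^{-c\omega^2}$ for $|\omega|\le1/r$. By Cauchy–Schwarz, its integral over $|\omega|>1/r$ is at most $Kr^{-1}e^{-c/r^2}$. Hence (C.1) holds in $L^1(\mathbb R)$.

*Step 3: inversion.* By Step 2, the measure $h_\star(\mathbf 1_{B_r^\infty(x)}\mu)$ has a continuous density $p_r$, and
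$$\frac{r^2p_r(y)}{\mu(B_r^\infty(0))}=\frac1{2\pi}\int\Psi_r(\omega)\,d\omega.$$
By (C.1), this tends to the limit stated in the proposition.

We have $p_r(z)=\sigma_z(B_r^\infty(x))$ for almost every $z$. In (2.1), the point $\Gamma$ depends continuously on $z$ in the supremum norm. By Fatou's lemma, the $\sigma_z$-mass of a small open tube is therefore lower semicontinuous in $z$, and that of a small closed tube is upper semicontinuous. Consequently
$$p_{r-r^4}(y)\le\sigma_y(B_r^\infty(x))\le p_r(y).$$
Since $\mu(B_{r-r^4}^\infty(0))\sim\mu(B_r^\infty(0))$, both bounds have the same normalised limit. ∎
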